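# Minimax Rates for Conditional Makarov Bounds: The Number of Outcome Modes Sets the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Makarov bounds describe what data can reveal about the distribution of a treatment effect. The AU-learner of Melnychuk, Feuerriegel and van der Schaar is designed for bounds that vary less with the covariates than the outcome distributions do. We determine how much this structure can help. Suppose that the outcome densities have at most $m$ modes and are $s$-Hölder in $d$ covariates, while the bound is $\beta$-Hölder with $\beta>s$. We show that the worst-case CRPS of every learner is at least of order $n^{-2\bar s/(2\bar s+d)}$, where $\bar s$ is the harmonic mean of one copy of $\beta$ and $2m-1$ copies of $s$. The oracle rate is therefore unattainable, even in randomized trials with unimodal outcomes. Under explicit conditions on $s$, a new *slope learner* attains our rate up to logarithms. It needs no margin condition, and the supremum defining the bound may be attained on a continuum. The gain comes from the whole curve: if the extra smoothness holds at only one effect size, the plug-in exponent is optimal. Finally, in the worst case, no first-stage estimator lets the orthogonal AU-learner beat the plug-in exponent.

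## 1 Introduction

A treatment that helps on average can harm many patients. The fraction harmed is not identified, but Makarov bounds give its sharp range [13, 2]. The lower bound on $\mathbb P(Y[1]-Y[0]\le\delta\mid x)$ is the largest difference, over all outcome thresholds, between two shifted conditional CDFs.

Melnychuk, Feuerriegel and van der Schaar [14] proposed the AU-learner for these bounds. Two ideas distinguish their approach. First, the bounds can be simpler functions of $x$ than the outcome CDFs, so they should be targeted directly. Second, all values of $\delta$ are learned together, under the continuous ranked probability score (CRPS). Their theory assumes that each outcome CDF has finitely many strictly convex or concave regions. It gives the oracle rate if, among other conditions, the maximizing threshold is estimated at rate $o_{\mathbb P}(n^{-1/4})$.

What can be achieved without assuming that this threshold is learnable? We show that the answer depends on the *number* of convex and concave regions, and that learning the whole curve is essential (Table 1).

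**Table 1.** Exponent $e$ in the worst-case root mean squared error $n^{-e+o(1)}$.

| Learner | General case | Unimodal outcomes, covariate-free bound |
|---|---|---|
| Regression on oracle pseudo-outcomes | $\beta/(2\beta+d)$ | $1/2$ |
| **Best learner** (Theorems 1 and 4) | $\bar s/(2\bar s+d)$ | $2s/(4s+d)$ |
| Best learner if the bound is $\beta$-smooth at one $\delta$ only (Theorem 2) | $s/(2s+d)$ | $s/(2s+d)$ |
| AU-learner with any first stage (Theorem 3) | $\le s/(2s+d)$ | $\le s/(2s+d)$ |

### 1.1 Challenges

Challenge ① is that the supremum runs over a **continuum**. Counting modes does not limit the number of maximizers: if the two outcome laws coincide, every threshold is optimal at $\delta=0$. We use the fact that the density at a maximizer is a slope of the Makarov curve. Given that slope, only $2m$ thresholds remain.

Challenge ② is that the slope is **unknown**, and smoothness of the bound does not make the slope equally smooth in $x$. We show that the slope lies in a polynomial band that is narrow *on average over* $\delta$. This suffices under the CRPS.

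Challenge ③ is that a lower bound needs rough outcome laws whose Makarov curve is smooth in $x$ for **every** $\delta$. This constraint couples neighboring covariate cells, whereas the usual moment-matching argument perturbs the cells independently.

### 1.2 Our contributions

1. We prove a minimax lower bound for the conditional Makarov curve in a randomized trial with uniform covariates.
2. We construct a learner that matches it up to logarithms, with no assumption on the number, separation or curvature of the maximizers.
3. We show that the gain in the exponent disappears if smoothness holds at one $\delta$ only, and that the AU-learner does not obtain this gain.

## 2 Related Work

**Estimation of Makarov bounds.** Plug-in inference is developed in [2, 10]. Debiased estimators of covariate-averaged bounds rely on margin conditions [15] or on duality [6]. The closest work is [14], which treats conditional bounds. Related orthogonal estimators for path-specific harm appear in [18]. Ties are known to preclude regular estimation [4], but this fact does not determine a rate. Indeed, averages of finite maxima admit root-$n$ inference despite ties, under a density condition on the nonzero gaps [17].

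**Minimax theory for conditional effects.** Rates for a smooth conditional average treatment effect with rough nuisances are studied in [8, 5, 12]. For that target, a known propensity score makes the oracle rate attainable. We show that Makarov bounds behave differently.

**Techniques.** Moment-matching priors and unbiased estimation of polynomials are used by Lepski, Nemirovski and Spokoiny [11]. For $\beta=\infty$ and $d=1$, our exponent equals theirs for the $L_{2m}$ norm. Our priors use a hypergraph version of Shearer's measure [16] (see also [3]), and we compare the resulting mixtures by a polymer expansion [9]. We also use Moreau envelopes, the envelope theorem, and a selection rule in the spirit of Lepski's method.

**Research gap.** We know of no published minimax rate for conditional Makarov bounds that are smoother than the outcome laws.

## 3 Makarov Bounds under Smoothness Assumptions

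**Notation.** We observe $n$ i.i.d. copies of $(X,A,Y)\in[0,1]^d\times\{0,1\}\times\mathbb R$. The propensity score is $\pi$. The conditional outcome CDFs and densities are $\mathbb F_a(y\mid x)$ and $f_a(y\mid x)$. The Hölder ball $\mathcal H^s(M)$ contains the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $M$, the highest being $(s-\lceil s\rceil+1)$-Hölder with constant $M$. For $\beta=\infty$, both $\mathcal H^\beta(M)$ and "polynomials of degree below $\beta$" refer to constant functions. Constants $c,C>0$ depend on neither $n$ nor the law, and $n$ is sufficiently large.

**Problem setup.** Put
$$G_\delta(y\mid x)=\mathbb F_1(y\mid x)-\mathbb F_0(y-\delta\mid x),\qquad \underline{\mathbf F}(\delta\mid x)=\sup_{y\in\mathbb R}G_\delta(y\mid x).$$
Under consistency, overlap and exchangeability, $\underline{\mathbf F}$ is the lower Makarov bound. Exchanging the arms gives the corresponding results for the upper bound. Our outcomes lie in $[-M,M]$, so we set $\Delta=[-2M,2M]$ and use the loss of [14]:
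$$\operatorname{CRPS}(g)=\iint_\Delta\big(g(\delta,x)-\underline{\mathbf F}(\delta\mid x)\big)^2\,d\delta\,d\mathbb P_X(x).$$

**Model.** Fix an integer $m\ge1$, a number $q\ge1$, and $0<s<\beta\le\infty$. Let $\kappa$ be small enough and $M$ large enough in terms of $m$ and $q$.

**Assumption 1 (Design).** The density of $X$ lies in $[\kappa,M]$, and $\kappa\le\pi\le1-\kappa$.

**Assumption 2 (At most $m$ modes).** Each $f_a(\cdot\mid x)$ is $M$-Lipschitz on $\mathbb R$. Its support lies in $[-M,M]$ and is a union of at most $2m$ closed intervals of length at least $\kappa$. On each of these intervals,
$$|f_a(y\mid x)-f_a(y'\mid x)|\ge\kappa|y-y'|^q.$$

**Assumption 3 (Smoothness).** We have $f_a(y\mid\cdot)\in\mathcal H^s(M)$ for all $a,y$, and $\underline{\mathbf F}(\delta\mid\cdot)\in\mathcal H^\beta(M)$ for all $\delta$.

Assumption 2 is a quantitative version of Assumption 1 in [14]. The case $q=1$ covers piecewise linear densities without flat pieces, and $q=2$ also allows smooth modes with nonzero curvature.

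We call this model $\mathcal P_m(s,\beta)$. The larger model $\mathcal P^0_m(s,\beta)$ imposes the condition on $\underline{\mathbf F}$ at $\delta=0$ only. For $K\ge2$, define
$$\frac1{s_K}=\frac1K\Big(\frac1\beta+\frac{K-1}{s}\Big),\qquad r_{n,K}=n^{-s_K/(2s_K+d)}.$$
Thus $\bar s=s_{2m}$ lies strictly between $s$ and $\beta$.

**Scales.** Given $K$, write $r=r_{n,K}$. Divide $[0,1]^d$ into cubic *blocks* of side $H\asymp r^{1/\beta}$, with $H=1$ if $\beta=\infty$. Divide each block into $N$ cubic *cells* of side $h\asymp r^{1/s}$. With $\sigma=(nh^d)^{-1/2}$, the identity $n=r^{-2-d/s_K}$ gives
$$N\ge n^c,\qquad \sigma\asymp rN^{1/(2K)}.\tag{1}$$

## 4 Limits of Learning Makarov Bounds

### 4.1 Arbitrary learners

**Theorem 1 (Lower bound for the curve).** *We have*
$$\inf_{\hat g}\ \sup_{\mathcal P_m(s,\beta)}\mathbb E\operatorname{CRPS}(\hat g)\ \ge\ c\,r_{n,2m}^2.$$
*This remains true if it is known that $X$ is uniform and $\pi\equiv1/2$.*

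**Theorem 2 (No gain from a single effect size).** *For every $m\ge1$ and $\beta>s$,*
$$\inf_{\hat g}\ \sup_{\mathcal P^0_m(s,\beta)}\mathbb E\int\big(\hat g(x)-\underline{\mathbf F}(0\mid x)\big)^2d\mathbb P_X(x)=n^{-2s/(2s+d)+o(1)}.$$

*Proofs.* See Appendix A.

### 4.2 The AU-learner

Let $\hat y$ maximize the first-stage estimate $\hat G_\delta(\cdot\mid X)$. The orthogonal pseudo-CDF of [14], with scaling $\gamma=1$, is
$$\mathbf F_{\rm AU}=\mathbb 1\{\hat G_\delta(\hat y)>0\}\Big[\hat G_\delta(\hat y)+\frac A\pi\big(\mathbb 1\{Y\le\hat y\}-\hat{\mathbb F}_1(\hat y)\big)-\frac{1-A}{1-\pi}\big(\mathbb 1\{Y\le\hat y-\delta\}-\hat{\mathbb F}_0(\hat y-\delta)\big)\Big],$$
where the dependence on $X$ is suppressed. We give this learner the true propensity score and a correctly specified working model.

**Theorem 3 (Suboptimality of the AU-learner).** *Let $\hat g$ be the cross-fitted AU-learner with $\gamma=1$, the true $\pi$, and arbitrary first-stage CDF estimators. Let its working model consist of all covariate-free nondecreasing functions $\Delta\to[0,1]$. Then*
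$$\sup_{\mathcal P_1(s,\infty)}\mathbb E\operatorname{CRPS}(\hat g)\ge c\,n^{-2s/(2s+d)}.$$

*Proof.* See Appendix A.5.

These results do not contradict the quasi-oracle theorem of [14]. They show that its hypothesis on $\hat y$ cannot be replaced by any degree of nuisance smoothness $s<\beta$.

## 5 A Slope Learner for Makarov Bounds

### 5.1 From slopes to thresholds

Let $y^*$ maximize $G_\delta(\cdot\mid x)$. Evaluating $G_{\delta+t}$ at $y^*+t$ gives
$$\underline{\mathbf F}(\delta+t\mid x)\ge\underline{\mathbf F}(\delta\mid x)+t f_1(y^*\mid x)-Mt^2\qquad(t\in\mathbb R).\tag{2}$$
Hence $f_1(y^*\mid x)$ equals the slope of the curve wherever that slope exists. The threshold $y^*$ may jump as $x$ varies, but the density at $y^*$ is tied to the smooth target.

Set $K=2m$, $b=\sqrt r$ and $\ell=b^{1/q}$. Fix $\delta$ and a block $B$ with cell centers $x_1,\dots,x_N$. Write $\|\cdot\|$ for the supremum norm on $B$, and a bar for the average over $B$.

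Let $\mathcal Q$ contain the polynomials of degree below $\beta$ with $\|Q\|\le4M$ whose coefficients lie in $r\mathbb Z$ once $B$ is rescaled to the unit cube. A *band* is a pair $(V,w)$ with $V\in\mathcal Q$ and $w\in\{2^ib\log^2n:i\ge0\}\cap[0,2M]$. It is *valid* if, for every $x\in B$, some maximizer $y^*\in\operatorname{supp}f_1(\cdot\mid x)$ satisfies
$$|f_1(y^*\mid x)-V(x)|\le w.$$

### 5.2 The learner

Split the data into equal folds $0,\dots,2K$. The constants $C_1,\dots,C_5,J$ and the smoothers are specified in Appendix B. We take $H/h$ divisible by $J$. If a step cannot be carried out, the learner outputs zero.

1. **Pilot.** Use fold 0 to estimate both CDFs at each $x_j$. Put $\hat f(y)=[\hat{\mathbb F}_1(y+b)-\hat{\mathbb F}_1(y)]/b$. Let $\hat{\mathcal S}$ be the set of points within $C_2\ell$ of $\{\hat f>C_1b\}$.

2. **Shortlist.** For each band and each $j$, cover
$$\hat{\mathcal C}=\{y\in\hat{\mathcal S}:|\hat f(y)-V(x_j)|\le w+C_1b\}$$
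by $K$ closed intervals of length $C_3w^{1/q}$. Let $y_{jk}$ maximize $\hat G_\delta(\cdot\mid x_j)$ on the $k$th interval.

3. **Test.** Using only cell $j$, estimate $G_\delta(y_{jk}\mid x_j)$ by $\hat\mu_{jk}$ from fold $k$ and by $\tilde\mu_{jk}$ from fold $K+k$. With $\rho=\rho_w=C_4bw$, set
$$S_j(t)=\frac{2\prod_k(t+\rho-\hat\mu_{jk})-\prod_k(t+3\rho-\hat\mu_{jk})}{\prod_k(\sigma+\rho+|t-\tilde\mu_{jk}|)}.$$
Divide $B$ into $J^d$ equal subcubes $B'$. For $Q\in\mathcal Q$, accept $(Q,V,w)$ if
$$N^{-1/2}\sum_{x_j\in B'}S_j(Q(x_j))\le\log^{2K}n\quad\text{for every }B'.$$

4. **Selection.** Choose an accepted triple that maximizes $\bar Q-C_5\rho_w$, and set $\tilde g(\delta,\cdot)=Q$ on $B$.

Finally, let $\hat g(\cdot,x)$ be the $L_2(\Delta)$ projection of $\tilde g(\cdot,x)$ onto the nondecreasing $[0,1]$-valued functions.

An incorrect band can only lower the best value on the shortlist. This is why the learner can search over all bands without knowing the slope.

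### 5.3 Theoretical properties

**Theorem 4 (Matching upper bound).** *Let $s>(q-1)d$. Suppose that $s>d/(4m)$, or that the covariate density and $\pi$ are known. Then*
$$\sup_{\mathcal P_m(s,\beta)}\mathbb E\operatorname{CRPS}(\hat g)\le C\,r_{n,2m}^2\log^4n.$$
*If $\beta=\infty$, the same bound holds for $\mathbb E(\tilde g(\delta)-\underline{\mathbf F}(\delta))^2$ at every $\delta$.*

*Proof.* See Appendix B.

For $q=1$ and a known design, Theorems 1 and 4 give the minimax exponent for all $m$, $d$ and $s<\beta$. For $s>d/(4m)$, the propensity score may be unknown and need not be smooth.

## 6 Discussion

**Why the whole curve matters.** Consider the probability that the effect is nonpositive, with unimodal outcomes and under the conditions of Theorem 4. If we know only that its bound is covariate-free, the best error is $n^{-s/(2s+d)+o(1)}$. If we know that the whole curve is covariate-free, the same number can be estimated with error $n^{-2s/(4s+d)+o(1)}$. This gives a statistical reason to model all effect sizes together, as [14] proposes.

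**Limitations.** Our bounds differ by a factor $\log^4n$. We do not claim that Theorem 1 is sharp outside the conditions of Theorem 4. The slope learner uses the model constants and a large search, so it establishes a rate and is not meant for practical use. Theorem 3 does not cover scalings $\gamma<1$.

**Future work.** We assume smoothness only of the bound being estimated. Assuming it for both bounds may improve the rate. Adaptation to $(m,s,\beta)$ and the Wasserstein loss are also left open.

**Conclusion.** A simple Makarov curve can be learned faster than its outcome distributions, but not at the oracle rate. The number of outcome modes determines the size of the gain.

## References

[1] J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 2007.

[2] Y. Fan, S. Park. Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26, 2010.

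[3] D. Galvin, G. McKinley, W. Perkins, M. Sarantis, P. Tetali. On the zeroes of hypergraph independence polynomials. *Combin. Probab. Comput.* 33, 2024.

[4] K. Hirano, J. Porter. Impossibility results for nondifferentiable functionals. *Econometrica* 80, 2012.

[5] Y. Hou, Z. Li. Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

[6] W. Ji, L. Lei, A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

[7] W. Johnson, G. Schechtman, J. Zinn. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.* 13, 1985.

[8] E. Kennedy, S. Balakrishnan, J. Robins, L. Wasserman. Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52, 2024.

[9] R. Kotecký, D. Preiss. Cluster expansion for abstract polymer models. *Comm. Math. Phys.* 103, 1986.

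[10] S. Lee. Partial identification and inference for conditional distributions of treatment effects. arXiv:2108.00723.

[11] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

[12] S. Liu, M. Neykov. Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

[13] G. Makarov. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. *Theory Probab. Appl.* 26, 1982.

[14] V. Melnychuk, S. Feuerriegel, M. van der Schaar. Quantifying aleatoric uncertainty of the treatment effect: a novel orthogonal learner. *NeurIPS*, 2024. arXiv:2411.03387.

[15] V. Semenova. Debiased machine learning of aggregated intersection bounds and other causal parameters. arXiv:2303.00982.

[16] J. Shearer. On a problem of Spencer. *Combinatorica* 5, 1985.

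[17] J. Whitehouse, Q. Chen, M. Austern, V. Syrgkanis. Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780.

[18] R. Yan, D. Frauen, M. Schröder, S. Feuerriegel. Path-specific harm decomposition: a partial identification framework. arXiv:2609.29938.

## Appendix A. Proofs of the Lower Bounds

### A.1 Outcome laws with $m$ modes and $2m$ ties

**Lemma 1.** *Let $K=2m$. There are densities $f^v_0,f^v_1$, indexed by $v\in[0,v_0]^K$ and satisfying Assumption 2, a constant $T$, and an interval $\Delta_0$ with the following properties.*

*(a) $f_a^v=f_a^0\,(1+v\cdot\chi_a)$, where $\chi_a$ is bounded.*

*(b) For every real $\delta$, the Makarov bound is $\underline{\mathbf F}^v(\delta)=\underline{\mathbf F}^0(\delta)+\Psi_\delta(\max_iv_i)$. Here $\Psi_\delta(0)=0$, and each derivative of $\Psi_\delta$ is bounded uniformly in $\delta$.*

*(c) For $\delta\in\Delta_0$, we have $\Psi_\delta(\nu)=\nu/T$ and $\underline{\mathbf F}^0(\delta)\ge c$. Moreover, each $y$ has an index $i$ such that $G^v_\delta(y)\le\underline{\mathbf F}^0(\delta)+v_i/T$ for all $v$.*

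*Proof.* **The base pair.** Let $f$ be a sum of $m$ bumps, where the $k$th linearly interpolates
$$(10k,0),\quad(10k+2,2),\quad(10k+\tfrac72,\tfrac12),\quad(10k+\tfrac72+\tfrac k{2m},0).$$
Let $F(y)=\int_{-\infty}^yf$ and $T=\int f$. The function $f$ is $m$-Lipschitz. It equals 1 exactly at $p_{2k-1}=10k+1$ and $p_{2k}=10k+3$, with slopes $1$ and $-1$ respectively. For a small $\tau\le1/(2m)$, put
$$F_+(z)=\min_y\Big\{F(y)+\frac{(z-y)^2}{2\tau}\Big\},\qquad F_-(z)=\max_y\Big\{F(y)-\frac{(z-y)^2}{2\tau}\Big\}.$$
The objectives are strictly convex and strictly concave, respectively. Hence, at $z=y\pm\tau f(y)$,
$$F_\pm(z)=F(y)\pm\tau f(y)^2/2,\qquad F_\pm'(z)=f(y).$$
The graphs of $F'_\pm$ are thus horizontal shears of the graph of $f$. They have $2m$ monotone pieces, with absolute slopes in $[2/3,2m]$. Take $\mathbb F_1^0=F_+/T$ and $\mathbb F_0^0=F_-/T$.

**The ties.** Write $\delta=2\tau+t$. For each $i$, parametrize the pairs with $z_1-z_0=\delta$ by
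$$(z_1,z_0)=\begin{cases}(p_i+\tau+u,\ p_i-\tau+u-t),&i\text{ odd},\\(p_i+\tau-u+t,\ p_i-\tau-u),&i\text{ even}.\end{cases}$$
Define the deficit $D_i(t,u)=T\underline{\mathbf F}^0(\delta)-F_+(z_1)+F_-(z_0)\ge0$. If $\zeta_0$ is small and $|t|,|u|\le\zeta_0$, both parities give
$$F_+(z_1)-F_-(z_0)=\tau+t+\frac{u^2}{2(1+\tau)}-\frac{(u-t)^2}{2(1-\tau)}=\frac{\delta^2}{4\tau}-\kappa_1(u-\kappa_2t)^2,$$
where $\kappa_1=\tau/(1-\tau^2)$ and $\kappa_2=(1+\tau)/(2\tau)$. Taking $y=(z_0+z_1)/2$ in the definitions of $F_\pm$ shows that $F_+(z_1)-F_-(z_0)\le\delta^2/(4\tau)$ for all pairs. Therefore
$$D_i(t,u)=\kappa_1(u-\kappa_2t)^2\qquad(|t|,|u|\le\zeta_0),\tag{3}$$
after decreasing $\zeta_0$ if necessary.

**Other values of $\delta$.** We claim that $D_i(t,0)>0$ for $t\ne0$. A zero deficit forces $F'_+(z_1)=F'_-(z_0)$, so both derivatives equal 1. Then $(z_1,z_0)=(p_j+\tau,p_l-\tau)$ with $j\ne l$, where $j$ is odd or $l$ is even. This pair has value $F(p_j)-F(p_l)+\tau$.

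If $j<l$, the value is negative, so it is not maximal. If $j>l$, then $p_j$ lies in a later bump than $p_l$. For a point $p_j$ in bump $k$,
$$F(p_j+5)-F(p_j)=3\cdot\mathbb 1\{j\text{ odd}\}+\tfrac38+\tfrac k{8m}.$$
Shifting both coordinates by 5 therefore increases the value by at least $1/(8m)-O(\tau)>0$. This proves the claim.

For large $|t|$, $D_i(t,0)$ is a positive constant. Also, $D_i$ is Lipschitz. So there is $\zeta\in(0,\zeta_0/2]$ such that
$$D_i(t,u)\ge c\qquad(|t|\ge\zeta_0,\ |u|\le\zeta).\tag{4}$$

**The perturbation.** Let $\psi:\mathbb R\to[0,1]$ be smooth and even, supported in $[-\zeta,\zeta]$, and equal to 1 on $[-\zeta/2,\zeta/2]$. Set
$$T\mathbb F_1^v(z)=F_+(z)+\sum_{i\text{ odd}}v_i\psi(z-p_i-\tau),\qquad T\mathbb F_0^v(z)=F_-(z)-\sum_{i\text{ even}}v_i\psi(z-p_i+\tau).$$
For small $v_0$, Assumption 2 and (a) hold. The $i$th term adds $v_i\psi(u)\ge0$ to $TG_\delta$. For $|t|\le\zeta_0$, these terms have disjoint supports, so (3) gives (b) with
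$$T\Psi_\delta(\nu)=\max_{u\in\mathbb R}\{\nu\psi(u)-\kappa_1(u-\kappa_2t)^2\}.$$
For $|t|\ge\zeta_0$ and small $v_0$, this maximum is zero, and by (4) the bound is unchanged. The formula thus holds for every $\delta$.

For small $v_0$, the objective has second derivative at most $-\kappa_1$ in $u$. The implicit function theorem then gives the uniform bounds on the derivatives of $\Psi_\delta$. Finally, (c) holds on $\Delta_0=\{\delta:\kappa_2|t|\le\zeta/2\}$. ∎

### A.2 Random fields with a constant maximum

**Lemma 2.** *Fix $K\ge2$ and $d$. There are $0<c_0<c_1\le1$ such that, for every cubic grid of unit cells, there are finitely supported laws $\Pi^0,\Pi^1$ of arrays $(\xi_{k,z})$, indexed by $k\le K$ and grid points $z$, with the following properties.*

*(a) Under $\Pi^\iota$, all entries lie in $[0,c_\iota]$, and each cell has an index $k$ with $\xi_{k,z}=c_\iota$ at all its corners $z$.*

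*(b) The two laws have the same mixed moments of degree less than $K$.*

*(c) Under each law, two groups of entries are independent if their sets of grid points are at $\ell_\infty$ distance at least 2.*

*Proof.* Let $I$ be the index set. Call $U\subseteq I$ *admissible* if each cell has an index $k$ with $(k,z)\notin U$ for all its corners $z$. Subsets of admissible sets are admissible, as are all sets of size less than $K$. Put $e=3^dK$ and $p=2^{-e-1}$. For disjoint $U,R\subseteq I$, define
$$Z(U,R)=\sum_{W\subseteq R}(-p)^{|W|}\,\mathbb 1\{U\cup W\text{ admissible}\}.$$
We show by induction on $|R|$ that, for admissible $U$ and $i\in R$,
$$0<\tfrac12Z(U,R-i)\le Z(U,R)\le Z(U,R-i).$$
We have $Z(U,\emptyset)=1$ and $Z(U,R)=Z(U,R-i)-pZ(U+i,R-i)$. If $U+i$ is not admissible, the last term vanishes. Otherwise, obtain $R'$ from $R$ by deleting the at most $e$ indices whose grid points are within distance 1 of that of $i$. No cell involves both $i$ and $R'$, so $Z(U+i,R')=Z(U,R')$. By induction,
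$$0<Z(U+i,R-i)\le Z(U+i,R')=Z(U,R')\le2^eZ(U,R-i).$$
This completes the induction.

By Möbius inversion, the nonnegative weights $p^{|U|}Z(U,I\setminus U)$ define a random admissible set $\mathsf U$ with
$$\mathbb P(\mathsf U\supseteq U)=p^{|U|}\,\mathbb 1\{U\text{ admissible}\}.$$
Any $K-1$ membership indicators are therefore independent Bernoulli($p$) variables. The displayed probabilities also factor over groups at distance at least 2, so such groups are independent.

Let $\nu_0$ be uniform on the nodes $l/K$, $0\le l<K$, and let $\mathcal L_l$ be their Lagrange polynomials. Put $c_0=(K-1)/K$. For $c_1>c_0$ close enough to $c_0$,
$$\nu_1(\{l/K\})=\frac1K+\frac{1-p}p\big(\mathcal L_l(c_0)-\mathcal L_l(c_1)\big)$$
defines a probability measure. For each polynomial $P$ of degree below $K$, the number $(1-p)P(c_\iota)+p\int P\,d\nu_\iota$ does not depend on $\iota$.

Under $\Pi^\iota$, set $\xi_i=c_\iota$ off $\mathsf U$, and draw the other entries independently from $\nu_\iota$. Properties (a) and (c) follow. A monomial of degree below $K$ involves at most $K-1$ entries, which are independent. This gives (b). ∎

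### A.3 Moment matching for dependent priors

Consider a graph on $N$ vertices whose closed neighborhoods have size at most $D$. Each vertex carries an observation, and the observations are independent under $P_*$. Let $P_\xi$ have density $\prod_jL_j(\xi)$ with respect to $P_*$. Each $L_j>0$ has mean one and depends only on observation $j$ and a subvector $\xi^{(j)}$.

Let $\Pi^0,\Pi^1$ be finitely supported priors, with mixtures $P^0,P^1$. Below, $\xi$ and $\xi'$ range over the union of their supports.

**Lemma 3.** *Suppose that:*

- *$\mathbb E_*L_j(\xi)L_j(\xi')=\exp b_j(\xi,\xi')$, where $b_j$ is bilinear and $|b_j|\le\lambda$;*
- *the priors have the same mixed moments of degree less than $K$;*
- *under each prior, the subvectors on two disjoint nonadjacent vertex sets are independent.*

*There are $\eta,C>0$, depending only on $D$ and $K$, such that $\lambda\le\eta$ implies*
$$\operatorname{TV}(P^0,P^1)\le C\sqrt{N\lambda^K}+2N\vartheta.$$
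*Here $E_j=\{\max_\xi|L_j(\xi)-1|\le\eta\}$ and $\vartheta=\max_{j,\xi}P_\xi(E_j^c)$.*

*Proof.* Take $\eta\le1/3$. For a vertex set $S$ and $j\notin S$, put $E_S=\bigcap_{i\in S}E_i$ and
$$Z^\iota(S)=\int\prod_{i\in S}L_i\,d\Pi^\iota,\qquad W^\iota(S)=\int\prod_{i\in S}(L_i-1)\,d\Pi^\iota,\qquad R^\iota(j,S)=\frac{Z^\iota(S+j)}{Z^\iota(S)}.$$
The ratio $R^\iota(j,S)$ is a weighted average of $L_j$, so it lies in $[2/3,4/3]$ on $E_j$.

**Step 1: local differences.** For $|\Gamma|=k$,
$$\mathbb E_*\big(W^1(\Gamma)-W^0(\Gamma)\big)^2=\iint\prod_{j\in\Gamma}(e^{b_j}-1)\,d(\Pi^1-\Pi^0)^{\otimes2}.$$
Expand the product in powers of the $b_j$. All terms have degree at least $k$, and those of degree below $K$ integrate to zero. The coefficients are nonnegative and sum to at most $2^k$. So the expression is at most $4\cdot2^k\lambda^{\max(k,K)}$. Under $P^0$, the observations in $\Gamma$ have density $Z^0(\Gamma)$, which is at most $2^k$ on $E_\Gamma$. Hence
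$$\big\|(W^1-W^0)(\Gamma)\,\mathbb 1_{E_\Gamma}\big\|_{L_2(P^0)}\le2^{k+1}\lambda^{\max(k,K)/2}.\tag{5}$$

**Step 2: conditional densities.** Expand $Z^\iota(S+j)=\sum_{U\subseteq S+j}W^\iota(U)$, and factor out the connected component of $j$ in $U$. This gives
$$R^\iota(j,S)=1+\sum_\Gamma W^\iota(\Gamma)\frac{Z^\iota(S\setminus\Gamma^+)}{Z^\iota(S)}.$$
The sum is over connected $\Gamma$ with $j\in\Gamma\subseteq S+j$, and $\Gamma^+$ is the closed neighborhood of $\Gamma$. There are at most $D^{2k}$ such sets of size $k$.

The last ratio is a product of at most $Dk$ factors $1/R^\iota(j',S')$ with $S'+j'\subseteq S$. On $E_{S+j}$, each factor is at most 2, and $|W^0(\Gamma)|\le\eta^k$. Let
$$\Theta=\max_{j,S}\big\|(R^1-R^0)(j,S)\,\mathbb 1_{E_{S+j}}\big\|_{L_2(P^0)}.$$
Telescoping the products and applying (5) yields
$$\Theta\le\sum_{k\ge1}D^{2k}\Big(2^{Dk+k+1}\lambda^{\max(k,K)/2}+\eta^k2^{Dk+1}Dk\,\Theta\Big)\le C\lambda^{K/2}+\frac\Theta2$$
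for small $\eta$. Thus $\Theta\le2C\lambda^{K/2}$.

**Step 3: total variation.** Order the vertices. Then $R_j^\iota=R^\iota(j,\{1,\dots,j-1\})$ is the conditional density of observation $j$ given the past. Put
$$U_j=(R^1_j/R^0_j-1)\,\mathbb 1_{E_{\{1,\dots,j\}}},\qquad \mathcal V=\sum_j\mathbb E^0U_j^2\le4N\Theta^2.$$
Under either mixture, $E_j^c$ has conditional probability at most $\vartheta$ given the past. So $|\mathbb E^0[U_j\mid\text{past}]|\le\vartheta$, and therefore $\mathbb E^0|\sum_jU_j|\le\sqrt{\mathcal V}+N\vartheta$.

On $\bigcap_jE_j$, we have $dP^1/dP^0=\prod_j(1+U_j)$ with $U_j\ge-1/2$. Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$,
$$\operatorname{TV}(P^0,P^1)=\mathbb E^0\Big(1-\frac{dP^1}{dP^0}\Big)_+\le2N\vartheta+\sqrt{\mathcal V}+\mathcal V.$$
The claim follows because total variation is at most one. ∎

### A.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $K=2m$, let $X$ be uniform, and let $\pi\equiv1/2$. We may clip estimators to $[0,1]$ and use a Poisson sample size with mean $2n$. This costs only an additive $Ce^{-cn}$ in the risk.

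**The prior.** Let $\phi\ge0$ be smooth and supported in $(-1,1)^d$, with $\sum_{z\in\mathbb Z^d}\phi(\cdot-z)=1$. Let $\theta$ be a nonzero smooth $[0,1]$-valued bump supported in $(0,1)^d$. If $\beta=\infty$, take $\theta\equiv1$ instead.

Independently for each block $B=x_B+[0,H]^d$, draw a fair bit $\omega_B$ and then $\xi\sim\Pi^{\omega_B}$ from Lemma 2. For $x\in B$, use the outcome densities of Lemma 1 with
$$v_k(x)=\epsilon\,\theta\Big(\frac{x-x_B}H\Big)\sum_z\xi_{k,z}\,\phi\Big(\frac{x-x_B}h-z\Big),\qquad\epsilon=c_\epsilon r.$$
The derivatives of $v_k$ of order $l$ are $O(\epsilon h^{-l})$. By Lemma 2(a),
$$\max_kv_k(x)=\epsilon\,c_{\omega_B}\,\theta\big((x-x_B)/H\big).$$
By Lemma 1(b), the $x$-derivatives of $\underline{\mathbf F}(\delta\mid x)-\underline{\mathbf F}^0(\delta)$ of order $l$ are $O(\epsilon H^{-l})$, uniformly in $\delta$. If $\beta=\infty$, the bound is constant in $x$. Assumption 3 therefore holds for small $c_\epsilon$.

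**Indistinguishability.** Apply Lemma 3 within one block. The observations are the Poisson processes in its cells, and $P_*$ corresponds to $v=0$. Call two cells adjacent if their grid positions are within $\ell_\infty$ distance 2. Then $D=5^d$, and Lemma 2 supplies the conditions on the priors.

Here $L_j=\prod_{X_i\in\text{cell }j}(1+v(X_i)\cdot\chi_{A_i}(Y_i))$, and $v$ is linear in $\xi$. The exponential formula for Poisson processes gives
$$b_j(\xi,\xi')=2n\int_{\text{cell }j}\mathbb E_*\big[(v_\xi(x)\cdot\chi_A(Y))(v_{\xi'}(x)\cdot\chi_A(Y))\big]dx.$$
By (1), we can take $\lambda=Cnh^d\epsilon^2\le Cc_\epsilon^2N^{-1/K}$.

To bound $\vartheta$, write $\log L_j(\xi')=\sum_i\xi'_iU_i+O(\epsilon^2n_j)$. Here $n_j$ is the cell count, and $i$ runs over the $2^dK$ corner entries. Under every $P_\xi$, the variables $U_i$ and $\epsilon^2n_j$ are Poisson sums with mean $O(\lambda)$, variance $O(\lambda)$ and jumps $O(\epsilon)$. Bernstein's inequality gives $\vartheta\le Ce^{-c/(\lambda+\epsilon)}$, so $N\vartheta\to0$. For small $c_\epsilon$, the two block mixtures are thus within total variation $1/2$.

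**The risk.** For $\delta\in\Delta_0$, the target on $B$ depends only on $\omega_B$. Its two possible values have squared $L_2(B)$ distance at least $c\epsilon^2H^d$. Data from the other blocks are independent of this block. By Le Cam's inequality, the Bayes risk on $B$ is at least $c\epsilon^2H^d$. Summing over blocks and integrating over $\Delta_0$ proves the theorem. ∎

*Proof of Theorem 2.* Fix any $K\ge2$. Let $\mathbb F_0$ have density $(1-|y|)_+$, and put $\mathbb F_1^v=\mathbb F_0+\sum_{k\le K}v_k\psi_k$. The $\psi_k\ge0$ are smooth bumps of height one with disjoint supports in $[-3/4,-1/4]$.

For small $v$, Assumption 2 holds with one mode and with constants that do not depend on $K$. Property (a) of Lemma 1 holds, and $\underline{\mathbf F}^v(0)=\max_kv_k$. The preceding proof, applied at $\delta=0$ alone, gives the lower bound $c_Kr_{n,K}^2$ over $\mathcal P_m^0(s,\beta)$. Since $s_K\to s$ as $K\to\infty$, the lower bound follows.

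For the upper bound, estimate the CDFs with the local polynomial weights of Appendix B.1 and bandwidth $n^{-1/(2s+d)}$. Do this on an outcome grid of mesh $1/n$, interpolate, and clip to $[0,1]$. Hoeffding's inequality and a union bound give, uniformly in $x$,
$$\mathbb E\sup_y|\hat{\mathbb F}_a(y\mid x)-\mathbb F_a(y\mid x)|^2\le Cn^{-2s/(2s+d)}\log n.$$
The error of the plug-in bound is at most the sum of the two supremum errors. ∎

### A.5 Proof of Theorem 3

Use Lemma 1 with $m=1$, uniform $X$ and $\pi\equiv1/2$. Take cells of side $h\asymp n^{-1/(2s+d)}$, a rescaled smooth bump $\theta_j\in[0,1]$ in each cell, and $\epsilon=c_\epsilon h^s$. For independent fair bits $\omega_j$, put
$$v_1=\epsilon\Big(1-\sum_j\omega_j\theta_j\Big),\qquad v_2=\epsilon\Big(1-\sum_j(1-\omega_j)\theta_j\Big).$$
Since $\max(v_1,v_2)\equiv\epsilon$, these laws lie in $\mathcal P_1(s,\infty)$ and share one curve $\underline{\mathbf F}$. Changing one bit gives a Kullback–Leibler divergence $O(nh^d\epsilon^2)$. For small $c_\epsilon$, the total variation is then at most $1/2$.

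Given the training folds and $X=x$, the mean of $\mathbf F_{\rm AU}$ is $G_\delta(\tilde y\mid x)$. Here $\tilde y=\hat y$ if the indicator equals one, and otherwise $\tilde y$ is a point far outside the supports. Thus $R=\underline{\mathbf F}-\mathbb P_n\mathbf F_{\rm AU}$, where $\mathbb P_n$ is the sample average, has nonnegative mean at every $\delta$.

Let $\delta\in\Delta_0$ and let $x$ lie in cell $j$. By Lemma 1(c), for any $y$, the values of $\underline{\mathbf F}(\delta)-G_\delta(y\mid x)$ under $\omega_j=0$ and $\omega_j=1$ sum to at least $\epsilon\theta_j(x)/T$. Le Cam's inequality gives $\mathbb ER(\delta)\ge c\epsilon$, where the expectation includes $\omega$. Hence $\mathbb E\langle R,\underline{\mathbf F}\rangle\ge c\epsilon$ in $L_2(\Delta)$.

The output $\hat g$ is the projection of $\mathbb P_n\mathbf F_{\rm AU}$ onto a convex set containing zero. With $e=\hat g-\underline{\mathbf F}$, the projection inequality gives $\langle R+e,\underline{\mathbf F}+e\rangle\le0$. As $R$ is bounded, this implies $\langle R,\underline{\mathbf F}\rangle\le C\|e\|_2$. Therefore $\mathbb E\|e\|_2^2\ge c\epsilon^2$. ∎

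## Appendix B. Proof of the Upper Bound

### B.1 Smoothers

Let $t$ be a bandwidth with $nt^d\ge n^c$. Fit a local polynomial of degree $\lceil s\rceil-1$ to one arm of one fold, on the cube of side $t$ centered at $x$. By Assumption 1, the expected normalized Gram matrix has eigenvalues bounded below. By Bernstein's inequality, outside an event of probability $e^{-n^{c'}}$, the weights reproduce polynomials of that degree and satisfy
$$\max_i|W_i|\le C/(nt^d),\qquad\sum_i|W_i|\le C.$$
This standard argument is used, for example, in [1]. We condition on the covariates and treatments in the folds where these weights are used, and assume that all such bounds hold.

**Pilot estimates.** Use bandwidth $h_0=(r/\ell)^{1/s}$ to estimate $\mathbb F_a(y\mid x_j)$ for $y\in r\mathbb Z$, and interpolate linearly. An increment over a grid interval of length at most $3\ell$ has bias $O(\ell h_0^s)=O(r)$ and variance $O(\ell/(nh_0^d))$. Moreover,
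$$nh_0^dr^2/\ell=r^{(1-\frac1{2q})\frac ds-\frac d{s_K}-\frac1{2q}}\ge n^c,$$
because $1/s_K\ge1/(2s)$ and $s>(q-1)d$. By Bernstein's inequality and a union bound, all these increments have error $O(r)$ with probability at least $1-e^{-n^{c'}}$. On this event, at every $x_j$ and for all $y,y',\delta$,
$$\sup_y|\hat f-f_1|\le C_1b,\qquad\big|(\hat G_\delta-G_\delta)(y)-(\hat G_\delta-G_\delta)(y')\big|\le Cr\Big(1+\frac{|y-y'|}\ell\Big).\tag{6}$$
This defines $C_1$. We condition on a pilot satisfying (6).

**Cell estimates.** If $s>d/(4m)$, then $nh^d\ge n^c$, and we use local polynomial weights with bandwidth $h$.

Otherwise, the density $p_a(x)$ of $(X,A)$ is known. From each fold, use an independent Poisson number of observations, whose mean $n'$ is half the fold size. The fold is exhausted only with exponentially small probability. In arm $a$, use the weights $\mathcal K((X_i-x_j)/h)/(n'h^dp_a(X_i))$, where $\mathcal K$ is a bounded kernel on $[-1/2,1/2]^d$ that reproduces polynomials of degree below $s$.

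In both cases, for a fixed band and $\delta$, all the variables $\hat\mu_{jk}$ and $\tilde\mu_{jk}$ are independent. Their means are within $Cr$ of $G_\delta(y_{jk}\mid x_j)$.

We use Rosenthal's inequality in the following form [7]. For independent centered $U_i$ and $p\ge2$,
$$\Big\|\sum U_i\Big\|_p\le Cp\Big[\Big(\sum\mathbb EU_i^2\Big)^{1/2}+\Big(\sum\mathbb E|U_i|^p\Big)^{1/p}\Big].$$
It extends to Poisson sums by infinite divisibility. Our summands are $O(\sigma^2)$, and their expected number is $O(\sigma^{-2})$. Hence
$$\|\hat\mu_{jk}-\mathbb E\hat\mu_{jk}\|_p\le Cp\,\sigma\max(1,\sigma)^{1-2/p},\tag{7}$$
and the same holds for $\tilde\mu_{jk}$.

### B.2 Shortlists and bands

Some maximizer of $G_\delta$ always lies in $\operatorname{supp}f_1$. Indeed, $G_\delta$ is nonincreasing on each interval where $f_1=0$. It is nonpositive to the left of the support and nonnegative at the right endpoint of the support. Since $f_1\le M$, the widest band with $V=0$ is valid. Let $w_*(\delta)$ be the smallest width of a valid band.

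**Lemma 4 (Shortlists).** *For suitable $C_2,C_3$, the covers in Step 2 exist. For a valid band,*
$$\max_kG_\delta(y_{jk}\mid x_j)\ge\underline{\mathbf F}(\delta\mid x_j)-Cbw.$$

*Proof.* Choose $C_2$ with $\kappa C_2^q>2C_1$. Each support point has a second point of the same monotone piece at distance $C_2\ell$. At one of the two points, $f_1\ge\kappa C_2^qb$, and so $\hat f>C_1b$. Thus $\hat{\mathcal S}$ contains the support. By (6), it also lies within $C_2\ell$ of the support.

Every $y\in\hat{\mathcal C}$ satisfies $|f_1(y)-V(x_j)|\le w+2C_1b$. On each monotone piece, the points with this property form a set of diameter $O(w^{1/q})$. If $y$ is outside the support, its nearest support point also has density zero, so it has the same property. Since $\ell\le w^{1/q}$, we can cover $\hat{\mathcal C}$ by $K$ intervals of length $C_3w^{1/q}$.

For a valid band, some maximizer $y^*$ lies in $\hat{\mathcal C}$, say in interval $k$. Then $\hat G_\delta(y_{jk})\ge\hat G_\delta(y^*)$, and (6) gives
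$$G_\delta(y^*)-G_\delta(y_{jk})\le Cr\big(1+(w/b)^{1/q}\big)\le Cbw.\qquad∎$$

**Lemma 5 (Bands are narrow on average).** *We have $\int_\Delta w_*(\delta)^2d\delta\le Cr\log^4n$. If $\beta=\infty$, then $w_*(\delta)=b\log^2n$ for every $\delta$.*

*Proof.* Fix an allowed width $w$, and put $t=C'r/w$ for a large constant $C'$. Since $w\ge b\log^2n$, we have $t=o(w)$. Define
$$D^\pm(\delta,x)=\pm\frac{\underline{\mathbf F}(\delta\pm t\mid x)-\underline{\mathbf F}(\delta\mid x)}t,\qquad \Omega=D^+-D^-+2Mt.$$
By (2), every maximizer satisfies $D^--Mt\le f_1(y^*\mid x)\le D^++Mt$. In particular, $\Omega\ge0$.

By Assumption 3, both $D^+$ and $\Omega$ are within $Cr/t=Cw/C'$ of polynomials of degree below $\beta$ on $B$. Equivalence of norms on polynomials, together with $\Omega\ge0$, gives $\|\Omega\|\le C\bar\Omega+Cw/C'$. Round the coefficients of the polynomial approximating $D^+$ to obtain $V$. Then
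$$|f_1(y^*\mid x)-V(x)|\le C\bar\Omega(\delta)+Cw/C'+o(w)\qquad(x\in B).$$
For large $C'$, this is at most $w$ unless $\bar\Omega(\delta)\ge cw$. When it is at most $w$, we also have $\|V\|\le3M$, so $(V,w)$ is a valid band.

Since $\underline{\mathbf F}(\cdot\mid x)$ is the CDF of a law on $\Delta$, both $D^+$ and $D^-$ integrate to one over the $t$-neighborhood of $\Delta$. Hence $\int_\Delta\bar\Omega\le Ct$. By Markov's inequality, the set of $\delta\in\Delta$ with no valid band of width $w$ has measure at most $Ct/w\le Cr/w^2$. Summing over the $O(\log n)$ widths gives
$$\int_\Delta w_*^2\le Cb^2\log^4n+\sum_w(2w)^2\,\frac{Cr}{w^2}\le Cr\log^4n.$$

Now let $\beta=\infty$. The common curve is Lipschitz, so there are differentiability points $\delta_i\to\delta$ whose slopes converge to some $V_0$. For each $x$, choose maximizers at $\delta_i$ in the compact support of $f_1(\cdot\mid x)$. By (2), any limit point is a maximizer at $\delta$ with density $V_0$. Rounding $V_0$ gives a valid band of the smallest width. ∎

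### B.3 Proof of Theorem 4

Fix $\delta$ and $B$. Choose $Q_0\in\mathcal Q$ with $\|Q_0-\underline{\mathbf F}(\delta\mid\cdot)\|\le Cr$.

**Means of the tests.** For a given band, write $\mu_{jk}=\mathbb E\hat\mu_{jk}$ and $u=t-\max_k\mu_{jk}$. For $u\ge-\rho$, independence gives
$$\mathbb ES_j(t)=\Big(2\prod_k\frac{t+\rho-\mu_{jk}}{t+3\rho-\mu_{jk}}-1\Big)\prod_k\mathbb E\frac{t+3\rho-\mu_{jk}}{\sigma+\rho+|t-\tilde\mu_{jk}|}.$$
If $|u|\le\rho$, all ratios in the first product lie in $[0,1]$, and one is at most $1/2$.

If $u\ge8K\rho$, the first product is at least $1-2K\rho/u\ge3/4$. By Jensen's inequality and (7), each remaining factor is at least
$$\frac{t-\mu_{jk}}{C\sigma+2(t-\mu_{jk})}.$$
Therefore
$$\mathbb ES_j(t)\le0\ \text{ if }|u|\le\rho,\qquad\mathbb ES_j(t)\ge c\min(1,u/\sigma)^K\ \text{ if }u\ge8K\rho,\tag{8}$$
where $c$ does not depend on $C_4$.

**Fluctuations.** For every $t$,
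$$|S_j(t)|\le3\prod_k\big(3+|\hat\mu_{jk}-\tilde\mu_{jk}|/\sigma\big).$$
By (1), $r\le C\sigma$ and $\sigma^K\le C\sqrt N$. So (7) gives $\|S_j\|_2\le C$ and $\|S_j\|_p\le(Cp)^KN^{1/2-1/p}$. Rosenthal's inequality then yields
$$\Big\|N^{-1/2}\sum_{x_j\in B'}\big(S_j(Q(x_j))-\mathbb ES_j(Q(x_j))\big)\Big\|_p\le Cp^{K+1}.$$
Take $p=\log n$. Since $2K>K+1$, this sum exceeds $\log^{2K}n$ in absolute value with probability at most $(C/\log n)^{\log n}$. There are only polynomially many choices of $(Q,V,w,B')$. With probability at least $1-n^{-2}$, none of them exceeds this level. We work on that event.

**Accepted triples.** Let $(V_*,w_*)$ be a valid band of the smallest width. For large $C_4$, Lemma 4 gives $|Q_0(x_j)-\max_k\mu_{jk}|\le\rho_{w_*}$. By (8), the triple $(Q_0,V_*,w_*)$ is accepted.

For every band, valid or not, $\max_k\mu_{jk}\le Q_0(x_j)+\rho_w$. Suppose that $Q-Q_0\ge9K\rho_w$ throughout some subcube. Since $\rho_w\ge C_4r\log^2n$, equations (1) and (8) bound the mean of its test statistic below by
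$$cJ^{-d}\min\big(\sqrt N,\ C_4^K\log^{2K}n\big).$$
This exceeds $2\log^{2K}n$ if $C_4$ is large given $J$. Such a triple is therefore rejected.

**Selection.** By equivalence of norms, there is $c_*\in(0,1)$ such that every polynomial $R$ of degree below $\beta$ satisfies $\overline{|R|}\ge5c_*\|R\|$. If $\bar R\ge-c_*\|R\|$, it follows that $R\ge2c_*\|R\|$ somewhere in $B$. In rescaled coordinates, $R$ is $C\|R\|$-Lipschitz. We can thus fix $J$, depending only on $d$ and $\beta$, so that $R\ge c_*\|R\|$ on a whole subcube.

Apply this to $R=Q-Q_0$ for an accepted triple. Either $\bar R<-c_*\|R\|$, or $c_*\|R\|\le9K\rho_w$. With $C_5=18K/c_*$, both cases give
$$\bar R-C_5\rho_w\le-c_*\|R\|.$$
For the selected triple, the left side is at least $-C_5\rho_{w_*}$. Consequently,
$$\|\tilde g(\delta,\cdot)-\underline{\mathbf F}(\delta\mid\cdot)\|\le Cb\,w_*(\delta).$$

**Conclusion.** The excluded events have total probability $O(n^{-2})$, and $\tilde g$ is bounded. So, for every $\delta$ and every block,
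$$\mathbb E\|\tilde g(\delta,\cdot)-\underline{\mathbf F}(\delta\mid\cdot)\|^2\le Cr\,w_*(\delta)^2+Cn^{-2}.$$
Lemma 5 now gives both claims for $\tilde g$. The final projection is onto a convex set that contains the true curve, so it cannot increase the CRPS. ∎
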